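# The Price of Memory in Federated Learning for Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated clients often receive more data than they can store. We determine how much this costs in convex learning. Suppose that clients observe $N$ samples in total over $T$ communication rounds, and that each has room for $C$ samples. For Lipschitz losses and clients with gradient dissimilarity $\zeta$, the minimax excess risk in high dimension is
$$\frac1{\sqrt N}+\frac1{T\sqrt C}+\frac\zeta T,$$
up to logarithmic factors. We also determine the rate for every level of smoothness. A first-in-first-out buffer attains these rates. The lower bound allows unlimited computation, messages of any length polynomial in the dimension, and any use of the memory bits. Hence no sample selection, coreset, sketch or distillation rule improves on the plain buffer in the worst case, beyond logarithmic factors. In particular, identically distributed clients with Lipschitz losses can match centralized training exactly when $CT^2\gtrsim N$, again up to logarithms.

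## 1 Introduction

Federated learning (McMahan et al., 2017) trains a model on data that stay with the clients. Marfoq et al. (2023) formulated a version in which data arrive during training and each client retains only a few samples. They analyzed a weighted FedAvg method with memory rules that ignore the content of the samples. They then asked how the memory rule affects learning, and how to design one that minimizes the final error.

An answer requires a comparison with all rules. A client could keep its hardest examples, store synthetic ones, or fill its memory with a sketch of its whole past. It could also coordinate these choices with the other clients. A lower bound for a given optimizer, or for a gradient oracle, excludes none of these strategies.

**Our contributions.** We characterize the minimax error, up to logarithmic factors, for clients with a common capacity and possibly different distributions and arrival rates. It is the sum of a statistical term, a memory term and a heterogeneity term (Theorem 4.4).

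The main contribution is the lower bound on the memory term (Theorem 4.2), which makes no structural assumption on the algorithm. Its proof constructs a stream in which the useful part of a sample can be recognized only after enough communication has taken place. The matching algorithm uses a first-in-first-out (FIFO) buffer, and its error does not depend on the dimension (Theorem 4.1). Together, the bounds give the exchange rate between memory and communication: four times the memory is worth twice the rounds.

**Paper outline.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the algorithm and the bounds. Section 5 applies them to the problem of matching centralized training, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

The guarantee of Marfoq et al. (2023) depends on the VC dimension and contains a gradient variability term that need not vanish as $T$ grows. Their lower bound concerns the optimization error of their own algorithm. Zhao and Liang (2026) design admission and retention policies by minimizing a related upper bound. Data-dependent rules have been proposed by Gong et al. (2023) and, for a single learner, by Borsos et al. (2020). These works do not bound what an arbitrary rule can achieve.

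Wang et al. (2017) studied the trade-off between memory and communication and gave upper bounds for distributed least squares. Arjevani and Shamir (2015) and Lee et al. (2015) proved multi-round lower bounds for static datasets under structural restrictions on the algorithm. Our heterogeneity term has the order found by Arjevani and Shamir. Woodworth et al. (2021) determined the minimax rate for stochastic gradient oracles.

The closest optimization result is that of Novoselov et al. (2026). They treat smooth interpolating problems with identically distributed clients, unlimited memory, and a limited number of gradient queries per round. Their algorithm accelerates on empirical Moreau envelopes and ends with a proximal step. We use this scheme too, and analyze it without interpolation, for heterogeneous clients and possibly nonsmooth losses. Their hard samples each contain a random subset of the links of a hidden chain. We use such links as well, but must prevent a client from extracting and accumulating them.

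Memory lower bounds are known for parity learning (Raz, 2016), first-order optimization (Marsden et al., 2022) and continual learning (Chen et al., 2022). They concern samples, queries or passes rather than communication rounds.

Our construction borrows from bounded-storage and incompressible encryption (Maurer, 1992; Dziembowski, 2006). Kaplan et al. (2021) used bounded-storage ideas for a different streaming lower bound. Lemma B.1 is an independent-seed version of the multi-instance extraction of Guan et al. (2023). Reducing many clients to one through the product structure of transcripts is in the spirit of Braverman et al. (2016). Building convex losses from exponentially many almost orthogonal vectors follows Feldman (2016). To our knowledge, the chained encryption, its round-by-round analysis and the resulting trade-off are new.

## 3 Problem Formulation

There are $M$ clients and $T$ rounds. In round $t$, client $m$ receives a batch $\mathcal B_m^{(t)}$ of $b_m\ge1$ samples from a distribution $\mathcal P_m$ on a finite set $\mathcal Z$. All samples are independent. Let
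$$\bar b=\sum_m b_m,\qquad N=\bar bT,\qquad \alpha_m=b_m/\bar b,\qquad \Lambda=\lceil2\log_2N\rceil .$$
For a loss $\ell$, the local risks are $\mathcal L_m(\theta)=\mathbb E_{z\sim\mathcal P_m}\ell(\theta;z)$ and the global risk is $\mathcal L=\sum_m\alpha_m\mathcal L_m$. The true error of an output $\hat\theta\in\Theta\subset\mathbb R^d$ is
$$\epsilon_{\rm true}=\mathbb E\,\mathcal L(\hat\theta)-\min_\Theta\mathcal L .$$

Each client has capacity $C$, with $b_m\le C\le b_mT$. Thus the memory ranges from one batch to a whole stream. We assume $\max_m\alpha_m\le2/3$, so that $M\ge2$ and $N\ge MT\ge2T$.

An **algorithm** consists of arbitrary randomized maps
$$\big(\Pi_{m,t},\ \mathcal M_m^{(t)}\big)=\mathtt{Update}_{m,t}\big(\mathcal M_m^{(t-1)},\ \mathcal B_m^{(t)},\ \Pi_{<t}\big).$$
Here $\Pi_{m,t}\in\{0,1\}^B$ is the client's message, $\Pi_{<t}$ lists all messages of earlier rounds, and $\mathcal M_m^{(t)}\in\mathcal Z^C$ is the client's memory. Random coins may be shared. The server computes $\hat\theta$ from the transcript $\Pi$ and the coins.

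The memory need not contain observed samples: it is an arbitrary state of $C\log_2|\mathcal Z|$ bits. Computation within a round, server storage and downlink communication are unlimited. We write $\lesssim$ for inequality up to a universal constant.

## 4 Minimax Analysis of Federated Learning for Data Streams

### 4.1 General Analysis

**Assumption 1.** The set $\Theta$ is closed and convex, with diameter at most $D$.

**Assumption 2.** Every $\ell(\cdot;z)$ is convex, $G$-Lipschitz and $L$-smooth on $\mathbb R^d$. The value $L=\infty$ means that no smoothness is required.

**Assumption 3.** Every difference $\mathcal L_m-\mathcal L_{m'}$ is $\zeta$-Lipschitz on $\mathbb R^d$, where $0\le\zeta\le2G$.

Under these assumptions, the minimax error is
$$\epsilon^\star=\sup_{(\Theta,\mathcal Z,\ell)}\ \inf_{\text{algorithms}}\ \sup_{(\mathcal P_m)}\ \epsilon_{\rm true}.$$
We compare it with three quantities:
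$$\epsilon_{\rm stat}=\frac{GD}{\sqrt N},\qquad
\epsilon_{\rm mem}=\min\Big\{\frac{GD}{T\sqrt C},\frac{LD^2}{CT^2}\Big\},\qquad
\epsilon_{\rm het}=\min\Big\{\frac{\zeta D}{T},\frac{LD^2}{T^2}\Big\}.$$

### 4.2 Bounding the Error from Above

A *chunk* is a set of $n$ stored samples of one client that have not been used before. Let $f$ denote its average loss. The server runs AC-SA, the accelerated stochastic gradient method of Lan (2012).

> **Algorithm 1** (parameters $n,\mu,R$). Every client keeps its last $C$ samples.
>
> 1. In each of $R$ rounds, the server announces the query point $x$ of AC-SA and requests a number of chunks.
> 2. For each requested chunk, its owner computes $\hat p=\arg\min_{\theta\in\Theta}\{f(\theta)+\|\theta-x\|^2/(2\mu)\}$.
> 3. The server gives the average of the vectors $(x-\hat p)/\mu$ to AC-SA as a stochastic gradient.
> 4. The result is the point $\hat p$ of one further chunk, computed at the output of AC-SA.

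For smooth losses we also use a variant that runs in phases and adds a control variate to $f$, as in SVRG (Johnson and Zhang, 2013). Appendix A specifies the requests and the parameters.

**Theorem 4.1.** *Under Assumptions 1–3, each of the following bounds is achieved with FIFO memories and messages of $O(d\log(dN))$ bits:*

$$\text{(a)}\quad \epsilon_{\rm true}\lesssim\frac{GD}{\sqrt N}+\frac{\sqrt\Lambda\,GD}{T\sqrt C}+\frac{\zeta D}T\qquad\text{if }T\ge4;$$

$$\text{(b)}\quad \epsilon_{\rm true}\lesssim\frac{\sqrt\Lambda\,GD}{\sqrt N}+\frac{\Lambda^3LD^2}{CT^2}+\frac{\Lambda\zeta D}T\qquad\text{if }T\ge6\Lambda;$$

$$\text{(c)}\quad \epsilon_{\rm true}\lesssim\frac{GD}{\sqrt N}+\frac{LD^2}{T^2}.$$

Part (c) is the standard guarantee of minibatch AC-SA. In (a) and (b), each sample is used in at most one round. The memory serves to bring many samples together in one local problem, which permits a long proximal step.

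### 4.3 Bounding the Error from Below

**Theorem 4.2.** *There is a universal constant $c_0$ with the following property. For every $B\ge1$ and $d\ge N^{c_0}\log_2(2B)$, there is a problem satisfying Assumptions 1–2, with samples of at most $N^{c_0}B$ bits, on which every algorithm has*
$$\epsilon_{\rm true}\gtrsim\min\Big\{\frac{GD}{\Lambda T\sqrt C},\ \frac{LD^2}{\Lambda^2CT^2}\Big\}$$
*for some distribution common to all clients.*

The idea is as follows. A low risk requires knowing the last key in a sequence $K_1,K_2,\dots$. Each sample carries each piece of $K_{j+1}$ with probability of order $1/C$. Both the piece and the fact that it is present are hidden by $K_j$. Decryption also needs a long random string contained in the sample.

Until $K_j$ is known, a client can preserve the ability to decrypt only $O(C)$ samples, and it cannot tell which are useful. When $K_j$ arrives, the client therefore recovers less than half of $K_{j+1}$. This reveals nothing about the part of $K_{j+1}$ used for the next decryption. Each key thus costs a round.

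The other two terms follow from standard tools (Appendix C).

**Proposition 4.3.** *If $d\ge N^{c_0}\log_2(2B)$, then $\epsilon^\star\gtrsim\epsilon_{\rm stat}+\epsilon_{\rm het}$.*

### 4.4 Main Result

**Theorem 4.4.** *Suppose that $B\ge c_0d\log(dN)$ and $d\ge N^{c_0}\log_2(2B)$, for a large enough universal constant $c_0$. Suppose also that $T\ge6\Lambda$, or that $T\ge4$ and $L=\infty$. Then*
$$\Lambda^{-2}\,(\epsilon_{\rm stat}+\epsilon_{\rm mem}+\epsilon_{\rm het})\ \lesssim\ \epsilon^\star\ \lesssim\ \Lambda^3\,(\epsilon_{\rm stat}+\epsilon_{\rm mem}+\epsilon_{\rm het}),$$
*and the upper bound is attained with FIFO memories.*

*Proof.* The lower bound combines Theorem 4.2 and Proposition 4.3. For the upper bound, use Theorem 4.1(c) when $LD^2/T^2\le\zeta D/T$. Otherwise use (a) or (b), according to which term defines $\epsilon_{\rm mem}$. ∎

For large $d$, the conditions cover every message length from one quantized vector up to $2^{o(d)}$ bits.

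## 5 Case Study

Consider $M$ identically distributed clients with equal rates and a Lipschitz loss. Each observes $N/M\ge M$ samples. We ask how often they must communicate to match a learner that holds all the data.

**Corollary 5.1.** *In the setting of Theorem 4.4 with $L=\infty$ and $\zeta=0$, the error $\tilde O(GD/\sqrt N)$ is attainable if and only if $CT^2=\tilde\Omega(N)$.*

This follows by comparing $\epsilon_{\rm mem}$ with $\epsilon_{\rm stat}$. It gives the following round complexities, up to logarithms.

| Memory of a client | Rounds necessary and sufficient |
|---|---|
| One batch, $C=N/(MT)$ | $M$ |
| Intermediate, $N/M^2\le C\le N/M$ | $\sqrt{N/C}$ |
| The whole stream, $C=N/M$ | $\sqrt M$ |

Memory can thus save a quadratic factor in communication, and no more. For smooth losses with $LD=G$, the condition becomes $CT^2=\tilde\Omega(\sqrt N)$.

Theorem 4.4 also gives a rule for sizing the buffer. For Lipschitz losses, memory stops improving the rate once $C$ exceeds $\min\{N/T^2,\ G^2/\zeta^2\}$, up to logarithms. The more heterogeneous the clients are, the less memory is useful.

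## 6 Conclusion

We determined the minimax error of convex federated learning from streams up to logarithmic factors, and showed that FIFO attains it among all ways of using the memory.

The result is a worst-case statement. The hard samples are longer than the messages. Some such restriction is necessary, since the server can collect all the data when a batch fits in a message. Selection or sketching may still help for special losses, such as those of linear models. Our algorithm also solves its local convex problems exactly, and we do not count that computation. The logarithmic gap, widely different capacities across clients, and drifting distributions remain open.

## A Proof of Theorem 4.1

We use the following guarantee (Lan, 2012, Corollary 1). Let $\Phi$ be convex and $L_\Phi$-smooth, with unbiased stochastic gradients of variance at most $\sigma^2$ on $\Theta$. After $R$ queries in $\Theta$, AC-SA returns $\hat x\in\Theta$ with
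$$\mathbb E\Phi(\hat x)-\min_\Theta\Phi\lesssim L_\Phi D^2/R^2+\sigma D/\sqrt R.\tag{1}$$
Part (c) follows by taking $\Phi=\mathcal L$ and averaging the gradients of all samples of a round, with the rounding described below.

### A.1 Supplying Fresh Chunks

Set
$$\bar n=\min\Big\{\frac C{4\Lambda},\frac{\bar b}{12},\frac{G^2}{\zeta^2}\Big\},\qquad n=\max\{1,\lfloor\bar n\rfloor\}.$$
Then $n\ge\bar n/2$ and $n\zeta^2\le4G^2$. A *random chunk* consists of a client $m\sim\alpha$ and $n$ independent samples from $\mathcal P_m$. Requests begin after round $\lfloor T/2\rfloor$.

If $n=1$, every sample of the current round is a chunk, so there are $\nu=\bar b$ chunks per round.

If $n\ge2$, the server draws $\nu=\lfloor\bar b/(12n)\rfloor$ clients independently from $\alpha$ in each round, and requests one chunk per draw. Client $m$ divides time into windows of $h_m$ rounds and serves each window from a stock of samples.

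- If $C<2b_m$, then $h_m=1$ and the stock is the current batch.
- Otherwise $h_m=\lfloor C/(2b_m)\rfloor\le T/2$. The stock consists of the samples of the preceding window, which FIFO still retains.

The stock has $b_mh_m\ge C/4$ samples, so it yields $a_m=\lfloor b_mh_m/n\rfloor\ge\Lambda$ chunks. The number of requests in a window is binomial with mean at most $b_mh_m/(12n)\le a_m/6$. It exceeds $a_m$ with probability at most $(e/6)^{a_m}\le N^{-2}$. Hence some stock runs out with probability at most $1/N$, and in that case we return any point of $\Theta$. At a cost of $GD/N$ in the error, we may assume that stocks are unlimited.

In both cases $\nu\ge\bar b/(24n)$. Let $g$ be a vector computed from a chunk. Given the past, its average over the chunks of a round has the mean of $g$ on a random chunk, and
$$\text{its variance is at most }\ (24n/\bar b)\,\mathbb E\|g-g_0\|^2\quad\text{for any fixed }g_0.\tag{2}$$
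A uniformly chosen chunk of a round is a random chunk.

Each client sends the sum of its gradient vectors, whose norm will be $O(GN)$. It rounds each coordinate without bias to a multiple of $G/(N^2\sqrt d)$, which perturbs the average by at most $G/N$. The result of Algorithm 1 is sent as a difference from $x$ to accuracy $D/N$, and then projected on $\Theta$. Messages therefore have $O(d\log(dN))$ bits, and the rounding changes only the constants below.

### A.2 One Proximal Step

For a random chunk $z_1,\dots,z_n$ of client $m$, consider the *plain* and the *corrected* loss:
$$f(\theta)=\frac1n\sum_i\ell(\theta;z_i),\qquad\text{or}\qquad
f(\theta)=\frac1n\sum_i\phi_{z_i}(\theta)+\langle\hat g,\theta\rangle .$$
Here $\phi_z(\theta)=\ell(\theta;z)-\langle\nabla\ell(y;z),\theta\rangle$, and the anchor $y\in\Theta$ and the vector $\hat g$ are fixed. Let $F_m=\mathbb E[f\mid m]$ and $F=\mathbb Ef$. For $x\in\Theta$, let $p$ and $\hat p$ be the minimizers over $\Theta$ of
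$$\psi=F+\|\cdot-x\|^2/(2\mu)\qquad\text{and}\qquad\hat\psi=f+\|\cdot-x\|^2/(2\mu).$$
The function $\Phi(x)=\mathbb E\hat\psi(\hat p)$ is an average of Moreau envelopes. It is convex and $1/\mu$-smooth, its gradient is $\mathbb E(x-\hat p)/\mu$, and $\Phi\le F$ on $\Theta$. The norm of $(x-\hat p)/\mu$ is at most the Lipschitz constant of $f$.

**Lemma A.1.** *For the plain loss, let $V=\zeta^2+4G^2/n$. For the corrected loss, assume $\kappa:=\mu L/n\le1/72$ and let*
$$V=4\zeta^2+v/n,\qquad v=\mathbb E\|\nabla\ell(p;z_1)-\nabla\ell(y;z_1)\|^2.$$
*In both cases, $\mathbb E\|\hat p-p\|^2\le\mu^2V$ and $\mathbb E\psi(\hat p)\le\Phi(x)+6\mu V$.*

*Proof.* Write $u=\hat p-p$. Let $\hat p'$ be the minimizer after $z_1$ is replaced by an independent $z_1'\sim\mathcal P_m$.

*Plain loss.* Put $\Gamma=\mathbb E[F(\hat p)-f(\hat p)]=\mathbb E\psi(\hat p)-\Phi(x)$. Adding the strong convexity inequalities of $\psi$ and $\hat\psi$ at their minimizers, and using $\mathbb E\hat\psi(p)=\psi(p)$, gives $\mathbb E\|u\|^2\le\mu\Gamma$.

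The same argument for the two empirical objectives gives $\|\hat p-\hat p'\|\le2\mu G/n$. As in the usual stability argument (see Wang et al., 2017),
$$\mathbb E[F_m(\hat p)-f(\hat p)]=\mathbb E[\ell(\hat p';z_1)-\ell(\hat p;z_1)]\le2\mu G^2/n.$$
The function $F-F_m$ is $\zeta$-Lipschitz and has mean zero at the deterministic point $p$. Thus $\Gamma\le2\mu G^2/n+\zeta\sqrt{\mu\Gamma}$, which implies $\Gamma\le\mu V$.

*Corrected loss.* Let $\Delta=\nabla f(p)-\nabla F(p)$. Its mean given $m$ has norm at most $2\zeta$, so $\mathbb E\|\Delta\|^2\le V$. Define
$$\beta_z(\theta)=\ell(\theta;z)-\ell(p;z)-\langle\nabla\ell(p;z),\theta-p\rangle\ge0 .$$
Let $\hat\beta$, $\beta_m$ and $\beta$ be its averages over the chunk, over $\mathcal P_m$ and over $\sum_m\alpha_m\mathcal P_m$. We have
$$\hat\psi(\hat p)-\hat\psi(p)=\hat\beta(\hat p)+\langle\nabla\psi(p),u\rangle+\langle\Delta,u\rangle+\|u\|^2/(2\mu).$$
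The first two terms on the right are nonnegative, so $\psi(p)\le\Phi(x)+\mu V/2$. The left side is at most $-\|u\|^2/(2\mu)$. It follows that $\|u\|\le\mu\|\Delta\|$, which is the first claim, and that
$$\hat\beta(\hat p)+\langle\nabla\psi(p),u\rangle+\|u\|^2/\mu\le\mu\|\Delta\|^2.\tag{3}$$
In particular $\mathbb E\beta_{z_1}(\hat p)=\mathbb E\hat\beta(\hat p)\le\mu V$.

Since $\beta_z$ is nonnegative and $L$-smooth, $\|\nabla\beta_z\|^2\le2L\beta_z$ and $\beta_z(\theta')\le2\beta_z(\theta)+L\|\theta'-\theta\|^2$. The objectives defining $\hat p$ and $\hat p'$ have a common $1/\mu$-strongly convex part. Adding their optimality conditions gives
$$\|\hat p-\hat p'\|\le(\mu/n)\,\|\nabla\phi_{z_1}(\hat p)-\nabla\phi_{z_1'}(\hat p')\|.$$
Using $\nabla\phi_z(\theta)=\nabla\beta_z(\theta)+\nabla\ell(p;z)-\nabla\ell(y;z)$, we obtain
$$L\,\mathbb E\|\hat p-\hat p'\|^2\le\frac{4L\mu^2}{n^2}(4L\mu V+2v)\le(16\kappa^2+8\kappa)\mu V\le\mu V.$$
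Hence $\mathbb E\beta_m(\hat p)=\mathbb E\beta_{z_1}(\hat p')\le3\mu V$. The function $\beta-\beta_m$ is $2\zeta$-Lipschitz and vanishes at $p$, so $\mathbb E\beta(\hat p)\le4\mu V$. Finally,
$$\psi(\hat p)-\psi(p)=\beta(\hat p)+\langle\nabla\psi(p),u\rangle+\|u\|^2/(2\mu),$$
whose mean is at most $5\mu V$ by (3). ∎

### A.3 Conclusion

In both cases $V\le20G^2/n$. By Lemma A.1 and (2), the gradients given to AC-SA have variance $O(G^2/\bar b)$. Let $\theta^*$ minimize $\mathcal L$ over $\Theta$, and take $p,\hat p,V$ at the output of AC-SA. Both $F(p)$ and $F(\hat p)$ are at most $\psi(\hat p)$, so (1) and Lemma A.1 give
$$\max\{\mathbb EF(p),\mathbb EF(\hat p)\}-F(\theta^*)\le O\Big(\frac{D^2}{\mu R^2}+\frac{GD}{\sqrt{\bar bR}}\Big)+6\mu\,\mathbb EV.\tag{4}$$

**Part (a).** Use the plain loss with $R=\lceil T/2\rceil-1$ and $\mu=D\sqrt n/(GR)$. Then $F=\mathcal L$, and (4) gives
$$\epsilon_{\rm true}\lesssim GD/(T\sqrt{\bar n})+GD/\sqrt N.\tag{5}$$
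The definition of $\bar n$ yields (a).

**Part (b).** If $\bar n<C/(4\Lambda)$, then (5) already implies (b). Otherwise $n\ge C/(8\Lambda)$, and we run $\Lambda$ phases with
$$R=\lfloor T/(6\Lambda)\rfloor,\qquad\mu=\min\{n/(72L),\ D/(\zeta R)\}.$$
A phase starts from an anchor $y$. It spends $R$ rounds averaging plain chunk gradients at $y$ to form $\hat g$. It then runs Algorithm 1 with the corrected loss, and the result is the next anchor.

Here $F=\mathcal L+\langle\xi,\cdot\rangle$ with $\xi=\hat g-\nabla\mathcal L(y)$, and (2) gives $\mathbb E\|\xi\|^2\lesssim G^2/(\bar bR)$. Passing from $F$ to $\mathcal L$ in (4) costs at most $D\,\mathbb E\|\xi\|$. Smoothness, convexity and the optimality of $\theta^*$ give, for $\theta\in\Theta$,
$$\mathbb E\|\nabla\ell(\theta;z_1)-\nabla\ell(\theta^*;z_1)\|^2\le2L(\mathcal L(\theta)-\mathcal L(\theta^*)).$$
Therefore $v\le4L(\mathcal L(p)+\mathcal L(y)-2\mathcal L(\theta^*))$.

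Let $\varepsilon$ be the expected excess risk of $y$, and let $\varepsilon'$ be the larger of those of $p$ and $\hat p$. Then (4) becomes
$$\varepsilon'\le O(\mathcal E)+24\kappa(\varepsilon+\varepsilon'),\qquad
\mathcal E=\frac{LD^2}{nR^2}+\frac{\zeta D}R+\frac{GD}{\sqrt{\bar bR}}.$$
Since $24\kappa\le1/3$, we get $\varepsilon'\le\varepsilon/2+O(\mathcal E)$. After $\Lambda$ phases the error is at most $GD/N^2+O(\mathcal E)$, which proves (b). ∎

## B Proof of Theorem 4.2

Distances between probability laws are in total variation. We bound the average error over a random instance, so we may fix the coins of the algorithm.

### B.1 The Encrypted Stream

Let $J$ be the power of two in $[64C,128C)$, and set
$$\eta=\frac1{60N^2},\quad\gamma=\frac\eta{4N^2},\quad\tau=\Big\lceil\log_2\frac N\eta\Big\rceil,\quad r=2\tau+1,\quad I=P=J^2N^2.$$

We use the existence of strong extractors (Vadhan, 2012, Chapter 6). For a seed length $\lambda=\log_2s+2\log_2(1/\gamma)+O(1)$ and any output length up to $s/4-2\log_2(1/\gamma)-O(1)$, there is a map $\mathrm{Ext}$ on $\{0,1\}^s\times\{0,1\}^\lambda$ with the following property. If no value of $x$ has probability above $2^{-s/4}$, and $v$ is uniform and independent of $x$, then $(v,\mathrm{Ext}(x,v))$ is within $\gamma$ of uniform.

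Let $w=I(\lambda+r\log_2J)$, and let $\mathbb F$ be the field with $q=2^w$ elements. Choose $s$ with
$$s\ge c_1(NB+PN^2rw)\tag{6}$$
for a large constant $c_1$. As $w$ grows only logarithmically with $s$, we can take $s=N^{O(1)}B$ and $w=N^{O(1)}\log(2B)$. The extractor has values in $\mathbb F^r$. Below, every bound of a length by $s/8$ follows from (6).

**Keys.** The keys $K=(K_1,\dots,K_{T+2})$ are independent and uniform in $\mathbb F^r$. Fix a $(\tau+1)\times r$ Vandermonde matrix $\mathsf V$ with distinct nodes. Any $\tau+1$ of its columns are linearly independent. The first entry of $\mathsf VK_j$ is the *header* $h_j$. The other $\tau$ entries are the coefficients of a polynomial $g_j$ of degree less than $\tau$. We identify the pairs $(i,\rho)\in[I]\times[r]$ with distinct elements of $\mathbb F$.

The $w$ bits of $h_j$ are divided into a seed $v_{j,i}$ for each $i\in[I]$ and a block of $\log_2J$ bits for each pair $(i,\rho)$. The pair is *open at level $j$* if its block is zero. For a uniform header, pairs are open independently with probability $1/J$.

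**Samples.** Given $K$, a sample has a uniform *tag* $i\in[I]$, a uniform string $x\in\{0,1\}^s$, and ciphertexts $c_{j,\rho}$ for $j\in[T+1]$ and $\rho\in[r]$. If $(i,\rho)$ is open at level $j$, then
$$c_{j,\rho}=K_{j+1,\rho}+g_j(i,\rho)+\mathrm{Ext}(x,v_{j,i})_\rho.\tag{7}$$
Otherwise $c_{j,\rho}$ is uniform and independent of everything else. The key $K_1$ is public.

Until Section B.5, we fix the $N$ tags, assume that they are distinct, and index the samples by their tags.

A level is *crowded* for a set $A$ of tags if more than $\tau$ pairs of $A\times[r]$ are open at that level. For $|A|\le4C$ and a uniform header, this has probability at most
$$\binom{4Cr}{\tau+1}J^{-\tau-1}\le(8eC/J)^{\tau+1}\le2^{-\tau-1}.$$
Therefore, for uniform headers independent of $A$,
$$\Pr[\text{some level is crowded for }A]\le\eta.\tag{8}$$

### B.2 Two Tools

The first lemma says that a memory of $\beta$ bits preserves the extractor outputs of only about $2\beta/s$ samples.

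**Lemma B.1.** *Let $x_1,\dots,x_n$, with $n\le N$, be independent and uniform in $\{0,1\}^s$. Let $Y$ be any random variable with at most $2^\beta$ values. Let $v_{j,i}$ be independent uniform seeds, independent of $(x,Y)$, where $j$ takes at most $N$ values. Put $o_{j,i}=\mathrm{Ext}(x_i,v_{j,i})$.*

*There is a set $S=S(x,Y)$ with $|S|\le2\beta/s+1/4$ such that $(Y,S,v,o)$ is within $\eta$ of $(Y,S,v,\tilde o)$. Here $\tilde o_{j,i}=o_{j,i}$ for $i\in S$, and the other $\tilde o_{j,i}$ are fresh uniform values.*

*Proof.* Let $p_i=\Pr(x_i\mid Y,x_{<i})$, evaluated at the realized values, and let $S_0=\{i:p_i>2^{-s/2}\}$. Except with probability $(n+1)\gamma$, we have $\Pr(Y)\ge\gamma2^{-\beta}$ and $p_i\ge\gamma2^{-s}$ for all $i$. Since $\Pr(Y)\prod_ip_i\le2^{-ns}$, we then have
$$|S_0|\,s/2\le\beta+(n+1)\log_2(1/\gamma)\le\beta+s/8.$$
Let $S=S_0$ when $|S_0|\le2\beta/s+1/4$, and $S=\emptyset$ otherwise. Working with $S_0$ in both experiments changes the distance by at most $2(n+1)\gamma$.

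Replace $o_{j,i}$ by $\tilde o_{j,i}$ one pair at a time. For a given pair, fix all other seeds and all other fresh values. Let $Z$ consist of $S_0$ and the current values of all other outputs. It is a function of $(x,Y)$ with at most $2^{s/8}$ values. Thus $\Pr(Z\mid Y,x_{<i})\ge2^{-s/4}$, except with probability $2^{-s/8}\le\gamma$.

Condition on such a value of $(Y,x_{<i},Z)$. If $i\in S_0$, the replacement changes nothing. If $i\notin S_0$, every value of $x_i$ has conditional probability at most $2^{-s/2}/2^{-s/4}=2^{-s/4}$, and the extractor property applies. Each replacement therefore costs at most $2\gamma$. The total is at most $2N^2\gamma+2(N+1)\gamma\le\eta$. ∎

Next we describe what remains known about future keys. For $0\le t\le T$, a *$t$-record* $\omega$ of a client consists of:

- the keys $K_{\le t}$ and a state $W$;
- the strings $x_i$ and ciphertexts of its first $t$ batches;
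- a subset $A$ of their tags;
- prescribed values for at most $\tau$ coordinates of $K_{t+1}$.

The record imposes the following equations on $K_{>t}$. The prescribed coordinates take their values. In addition, (7) holds for every open pair $(i,\rho)$ with $i\in A$, at every level $j>t$ that is not crowded for $A$. The number $E$ of equations depends on the headers. Define
$$\mathsf G_t(K_{>t}\mid\omega)=q^{-r(T+2-t)}\,q^{E}\,\mathbf 1\{\text{all the equations hold}\}.\tag{9}$$

**Lemma B.2.** *For fixed values of $h_{t+1},\dots,h_{T+1}$, the record's equations and the equations fixing these headers form a linear system of full row rank. Hence $\mathsf G_t$ is a probability law. Under it, these headers are independent and uniform, and given them $K_{>t}$ is a uniform solution of the system.*

*Proof.* Once the headers are fixed, the seeds and open pairs are fixed, and (7) prescribes the value of the linear form $K_{j+1,\rho}+g_j(i,\rho)$. Consider a vanishing linear combination of all the forms.

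Its part in $K_{t+1}$ combines $h_{t+1}$, at most $\tau$ evaluations of $g_{t+1}$, and at most $\tau$ coordinates. The first two kinds give a combination of the rows of $\mathsf V$. This combination vanishes on at least $\tau+1$ columns, so it is trivial. Evaluations at up to $\tau$ distinct points are linearly independent on polynomials of degree less than $\tau$. Thus the coefficients of $h_{t+1}$ and of all equations of level $t+1$ vanish, and then so do those of the prescribed coordinates. The same argument applies in turn to $K_{t+2},\dots,K_{T+1}$.

Each value of the headers therefore admits exactly $q^{r(T+2-t)-(T+1-t)-E}$ solutions. By (9), it has mass $q^{-(T+1-t)}$. ∎

### B.3 One Client

Call a law of $(K,W)$ *$t$-simple of width $a$* if it arises as follows. First draw a $t$-record from some law under which the $x_i$ are independent and uniform and $|A|\le a$. Then draw $K_{>t}$ from $\mathsf G_t$. If the width is less than one, then $K_{>t+1}$ is uniform and independent of $(K_{\le t+1},W)$.

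**Lemma B.3.** *Suppose that $W$ has at most $2^\beta$ values. Every $t$-simple law of width $4C$ is within $2\eta$ of a $t$-simple law of width $2\beta/s+1/2$.*

*Proof.* Let $Y$ be the record without the strings $x_i$. It has at most $2^{\beta+s/8}$ values. By Lemma B.2, the headers of levels $j>t$ are uniform and independent of $(x,Y)$. The pair $(K,W)$ is a randomized function of $Y$, these headers, and the outputs $o_{j,i}=\mathrm{Ext}(x_i,v_{j,i})$ for $j>t$.

Apply Lemma B.1 and replace $o$ by $\tilde o$, at a cost of $\eta$. The equations of the tags in $A\setminus S$ now have independent uniform right-hand sides. Since the system has full row rank, deleting them does not change the law of a uniform solution. Unless some level is crowded for $A$, the remaining system is that of the record with $A\cap S$ in place of $A$. By (8), this exception costs at most $\eta$. The law of the $x_i$ has not changed. ∎

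Now consider a client that is told $K_{\le t}$ in round $t$. In that round it receives only the strings and the ciphertexts of levels $j\ge t$ of its batch, and records omit the other ciphertexts. Its state $W_t$ is a deterministic function of $W_{t-1}$, these data, and $K_{\le t}$. The state consists of a memory of at most $9Cs/8$ bits and the list $O_t$ of its messages so far, which has at most $TB\le s/8$ bits.

**Lemma B.4.** *For $1\le t\le T$, the law of $(K,O_t)$ is within $3t\eta$ of a law under which $K_{>t+1}$ is uniform and independent of $(K_{\le t+1},O_t)$.*

*Proof.* We show by induction that $(K,W_t)$ is within $3t\eta$ of a $t$-simple law of width $3C$. For $t=0$, take the empty record.

Start round $t$ from a $(t-1)$-simple law of width $3C$, with record $\omega$. Let $A^+$ be the union of $A$ and the new tags, so $|A^+|\le4C$. Compare two experiments.

1. Draw $\omega$, then $K_{\ge t}$ from $\mathsf G_{t-1}(\cdot\mid\omega)$, then the new batch from its true law given $K$.
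2. Draw $\omega$, then uniform strings and ciphertexts for the new batch, then $K_{\ge t}$ from formula (9) for $t-1$, with $A^+$ in place of $A$.

The true law of the batch is the uniform law multiplied by $q\mathbf 1\{(7)\text{ holds}\}$ for each open pair and level. Hence the two experiments give the same probability to every outcome in which no level $j\ge t$ is crowded for $A^+$. Lemma B.2 applies to any set of tags. So in the second experiment the headers are uniform and independent of $A^+$, and by (8) the experiments are within $\eta$.

In the second experiment, condition on $\omega$, the new batch and $K_t$. This determines $W_t$. The equations of level $t$ now prescribe at most $\tau$ coordinates of $K_{t+1}$, and none if that level is crowded. By (9), the conditional law of $K_{>t}$ is proportional, and hence equal, to $\mathsf G_t$ for these prescribed values and the set $A^+$. The law of $(K,W_t)$ in this experiment is therefore $t$-simple of width $4C$.

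Apply Lemma B.3 with $\beta=9Cs/8+s/8$. It gives width $9C/4+3/4\le3C$ at a cost of $2\eta$, which completes the induction. If we instead keep only $O_t$ and apply Lemma B.3 with $\beta=s/8$, we get width $3/4$. This proves the lemma. ∎

### B.4 Many Clients

Together the clients may store far more than $C$ samples, so we cannot treat them as a single client. We use their conditional independence instead.

**Lemma B.5.** *Suppose that each client has at most $9Cs/8$ bits of memory. Then $(K,\Pi)$ is within $1/10$ of a law under which $K_{T+2}$ is uniform and independent of $\Pi$.*

*Proof.* Given $K$, the clients' streams are independent. The true law therefore factors as
$$\mathsf P(K,\pi)=\Pr(K)\prod_mp_m(\pi\mid K),\qquad p_m(\pi\mid K)=\prod_tp_{m,t}(\pi_{m,t}\mid\pi_{<t},K).$$
Here $p_m$ is the probability that client $m$ writes its part of $\pi$ when it is shown $\pi$ round by round.

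We define *ideal* kernels $q_{m,t}(\pi_{m,t}\mid\pi_{<t},K_{\le t+1})$ by induction on $t$. Let $\mathsf P_m$ be the experiment in which client $m$ is real and all others are ideal. The law of $(K,\Pi_{<t},\Pi_{m,t})$ under $\mathsf P_m$ involves only ideal kernels of earlier rounds.

In any round $t'\le t$ of this experiment, $\Pi_{<t'}$ is a function of the earlier messages of client $m$, of $K_{\le t'}$, and of independent coins. The ciphertexts of levels below $t'$ in its new batch can be generated from $K_{\le t'}$, the strings $x_i$, and independent coins. So Lemma B.4 applies for each value of the coins.

Put $U=(K_{\le t+1},\Pi_{<t})$. It follows that $(U,\Pi_{m,t},K_{>t+1})$ is within $3T\eta$ of a law in which the last component is uniform and independent of the first two. Let $q_{m,t}$ be the conditional law of $\Pi_{m,t}$ given $U$ under that law. The marginals of $(U,K_{>t+1})$ are also within $3T\eta$, so the triangle inequality gives
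$$\mathbb E_{\mathsf P_m}\mathrm{TV}(p_{m,t},q_{m,t})\le6T\eta.$$

Let $\mathsf Q$ be the experiment in which all clients are ideal. Its transcript is independent of $K_{T+2}$. Coupling round by round gives $\mathrm{TV}(\mathsf P_m,\mathsf Q)\le6T^2\eta$.

On the support of $\mathsf Q$, the factorization gives $\mathsf P/\mathsf Q=\prod_m(\mathsf P_m/\mathsf Q)$. For nonnegative numbers, $(1-\prod_ma_m)_+\le\sum_m(1-a_m)_+$. Therefore
$$\mathrm{TV}(\mathsf P,\mathsf Q)=\mathbb E_{\mathsf Q}\Big(1-\frac{\mathsf P}{\mathsf Q}\Big)_+\le\sum_m\mathrm{TV}(\mathsf P_m,\mathsf Q)\le6MT^2\eta\le\frac1{10}.\qquad∎$$

### B.5 From Keys to a Convex Loss

By rescaling, we take $\Theta$ to be the unit ball, so $D=2$. Unused coordinates can be added freely. Let
$$H(u)=\begin{cases}Lu^2/2,&u\le G/L,\\ Gu-G^2/(2L),&u>G/L,\end{cases}$$
with $H(u)=Gu$ when $L=\infty$. The function $H$ is convex and increasing, and $H(u)\ge\frac12\min\{Gu,Lu^2\}$. For a nonempty closed convex set $\mathcal K$, the function $H(\mathrm{dist}(\cdot,\mathcal K))$ is $G\,\mathrm{dist}(\cdot,\mathcal K)$ or its Moreau envelope. It therefore satisfies Assumption 2.

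**Chains.** Let $\mathcal U$ be a finite set of labels. Random sign vectors and Hoeffding's inequality give unit vectors $(e_u)_{u\in\mathcal U}$ in dimension $d_0=O(\delta^{-2}\log|\mathcal U|)$ with $|\langle e_u,e_{u'}\rangle|\le\delta$ for $u\ne u'$.

A chain has blocks $\theta_1,\dots,\theta_k\in\mathbb R^{d_0}$ and a scale $a>0$. The *link* $u\to u'$ at position $l$ is the constraint
$$\langle e_u,\theta_{l-1}\rangle-\langle e_{u'},\theta_l\rangle\le2\delta a,$$
where the first term is replaced by $a$ when $l=1$. Fix a path $u_0,\dots,u_k$, and let $\Delta_l(\theta)\ge0$ be the amount by which $\theta$ violates its $l$-th link. We use three facts.

- **(F1)** The point $\theta_l=ae_{u_l}$ satisfies the links of the path. It also satisfies every link at a position $l\ge2$ that starts from a label other than $u_{l-1}$.
- **(F2)** By telescoping, $\sum_l\Delta_l\ge a-\langle e_{u_k},\theta_k\rangle-2\delta ak$.
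- **(F3)** Suppose that all points of $\mathcal K$ satisfy a set $\mathcal S$ of path links, taken from chains on disjoint blocks. Then $\sum_{\mathcal S}\Delta^2\le4\,\mathrm{dist}(\theta,\mathcal K)^2$.

For (F3), note that $\Delta_l\le\|\theta_{l-1}-\theta'_{l-1}\|+\|\theta_l-\theta'_l\|$ for every $\theta'\in\mathcal K$, and that each block occurs in at most two path links.

**The instance.** Draw $P$ independent key sequences. A sample contains one tag $i$, one string $x$, and the first key and the ciphertexts of every sequence. The set $\mathcal Z$ consists of all tuples of this form, so $\log_2|\mathcal Z|\le9s/8$.

Each sequence has its own chain, with
$$k=r(T+1),\qquad a=(Pk)^{-1/2},\qquad\delta=a^2/320,\qquad\mathcal U=\mathbb F^{2r}.$$
The total dimension is $Pkd_0=N^{O(1)}\log(2B)$.

A link at position $l=(j-1)r+\rho$ starts from a label consisting of a candidate for $K_j$ and candidates for the first $\rho-1$ coordinates of $K_{j+1}$, padded with zeros. A sample $z$ has a link from this label exactly when $(i,\rho)$ is open under the candidate key. To obtain the target label, solve (7) for $K_{j+1,\rho}$ using the candidate key and append the result. When $\rho=r$, also discard the candidate for $K_j$. At $l=1$, the only label considered is the first key written in $z$.

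Let $\mathcal K_z$ be the intersection of all the links of $z$ in all chains. Set
$$\ell(\theta;z)=H(\mathrm{dist}(\theta,\mathcal K_z)),$$
or $\ell(\cdot;z)=0$ if $\mathcal K_z$ is empty. The loss is a fixed function, and only the data distribution depends on the keys.

In each chain, the true keys define a path ending at the label $K_{T+2}$. By (7), a link of a sample that starts on this path stays on it. By (F1), the point that follows all $P$ paths has zero loss. Its norm is one, so $\min_\Theta\mathcal L=0$.

**The error.** Call the keys *regular* if every tag opens at most $2Pk/J$ path links and every path link is opened by at least $I/(2J)$ tags. By the Chernoff bound, regularity fails with probability at most $(I+Pk)e^{-JN^2/8}\le1/10$.

Call a chain *unsolved* if its last block satisfies $\langle e_{u_k},\hat\theta_k\rangle\le a/4$. If $u_k$ is uniform on $\mathbb F^r$ and independent of $\hat\theta$, Gershgorin's bound on the Gram matrix gives
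$$\mathbb E\langle e_{u_k},\hat\theta_k\rangle^2\le q^{-r}+\delta\le2\delta.$$
By Markov's inequality, the chain is then solved with probability at most $32\delta/a^2=1/10$.

In the true experiment, two tags coincide with probability at most $N^2/I\le1/10$. Condition on distinct tags, and on the keys and ciphertext coins of all other chains. Lemma B.5 then applies to the remaining chain. Each chain is thus unsolved with probability at least $7/10$.

Let $P'$ be the number of unsolved chains. By (F2), the violations of the path links sum to at least $P'a/2$. For regular keys, (F3) and the Cauchy–Schwarz inequality give, for a fresh sample $z$,
$$\mathbb E_z\,\mathrm{dist}(\hat\theta,\mathcal K_z)\ge\frac1{2\sqrt{2Pk/J}}\cdot\frac1{2J}\cdot\frac{P'a}2=\frac{P'}P\cdot\frac1{8\sqrt2\,k\sqrt J}.$$
We have $\mathbb E[\mathbf 1\{\text{regular}\}P'/P]\ge6/10$. By Jensen's inequality, the error averaged over the keys is at least $H\big(1/(20k\sqrt J)\big)$, and some value of the keys attains this bound. Since $k\lesssim\Lambda T$ and $J<128C$, the theorem follows. ∎

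## C Proof of Proposition 4.3

Again let $\Theta$ be the unit ball.

**Statistical term.** Let $\ell(\theta;z)=Gz\langle e,\theta\rangle$ for a unit vector $e$, where $z\in\{-1,1\}$ has mean $\pm1/(4\sqrt N)$. By Pinsker's inequality, the two laws of the $N$ samples are within distance $1/2$. Under one of them, $\langle e,\hat\theta\rangle$ fails to have the optimal sign with probability at least $1/4$. The error is then $\Omega(G/\sqrt N)$.

**Heterogeneity term.** We use pointer chasing. Alice and Bob hold independent uniform maps $f_A,f_B:[n_0]\to[n_0]$. Let $u_0=1$, and let $u_l=f_A(u_{l-1})$ for odd $l$ and $u_l=f_B(u_{l-1})$ for even $l$. A protocol with fewer than $k$ messages that finds $u_k$ with probability at least $2/3$ exchanges $\Omega(n_0/k-k\log n_0)$ bits (Yehudayoff, 2020).

Take $k=2T+2$, and take $n_0=N^{O(1)}B$ large enough for this bound to exceed $MTB$. Use one chain with $\mathcal U=[n_0]$, $a=k^{-1/2}$ and $\delta=1/(100k)$. Its dimension is $N^{O(1)}\log(2B)$.

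Let $\mathcal K_A$ impose all links $u\to f_A(u)$ at odd positions, with only $u=1$ at position one. Let $\mathcal K_B$ impose all links $u\to f_B(u)$ at even positions. Both sets also impose $\|\theta_k\|\le a$.

Since $\max_m\alpha_m\le2/3$, the clients can be split into two groups of weight at least $1/3$ each. Every sample of the first group describes $\mathcal K_A$, and every sample of the second describes $\mathcal K_B$. The loss is $H(\mathrm{dist}(\cdot,\mathcal K))$ with $\zeta/2$ in place of $G$. Assumptions 1–3 hold, and the minimum risk is zero by (F1).

Suppose that $\hat\theta$ is within $\varepsilon=1/(30k)$ of both sets. By (F3), $\sum_l\Delta_l\le\sqrt{8k}\,\varepsilon\le a/10$. By (F2), $\langle e_{u_k},\hat\theta_k\rangle\ge0.88a$, while $\|\hat\theta_k\|\le1.04a$. No other label has so large an inner product, because $1.04\sqrt{2+2\delta}<1.76$. Thus $\hat\theta$ determines $u_k$.

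Alice and Bob can simulate the two groups with $2T$ messages and $MTB$ bits. Hence, with probability at least $1/3$, one of the two distances exceeds $\varepsilon$. The average error is at least $H(\varepsilon)/9\gtrsim\epsilon_{\rm het}$. ∎
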